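# Batch Subsampling in Ensemble Kalman Inversion without Variance Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman Inversion can handle large data sets if its particles see only a randomly switching subset of the data. Hanu, Latz and Schillings analysed two such schemes for linear problems: the particles share one subset (single subsampling) or switch independently (batch subsampling). Their theorems need a vanishing learning rate and, for batch subsampling, variance inflation. They left the uninflated case open. We show that, without inflation and for every vanishing learning rate, almost every bounded path of batch subsampling converges, with the exponent 1/2 of the full-data method. Unbounded paths have exponentially small probability when the learning rate is small. They have probability zero, for every linear problem and initial ensemble, if the learning rate is suitably chosen or is lowered whenever the ensemble grows. For constant learning rates we find an explicit stability threshold. For single subsampling we determine exactly which learning rates give convergence, and at what speed.

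## 1 Introduction

Calibrating a mathematical model to observations usually leads to a regularised least-squares problem. The *Ensemble Kalman Inversion* (EKI) of [12] solves such problems without derivatives of the model. For linear models, its continuous-time form is a system of gradient flows, one per particle, preconditioned by the empirical covariance [18].

If the data set is too large to be processed at once, the particles can be shown one part of it at a time. Hanu, Latz and Schillings [11] formulate this in continuous time. The data subset is exchanged at rate $1/\eta(t)$, where $\eta$ is the *learning rate*. In *single subsampling* all particles use the same subset. In *batch subsampling* each particle switches independently.

The second scheme is harder to analyse. The particles are pulled towards different points, so the covariance obeys no closed equation. If its smallest eigenvalue decays too fast, the ensemble can stall. In [11] this is prevented by *variance inflation*, which adds a positive definite operator to the covariance. The experiments there suggest that inflation is unnecessary, but the required eigenvalue bound is left open [11, Sections 5.1.3 and 6]. The present work supplies such a bound.

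### 1.1 Literature Overview

Linear EKI with full data is analysed in [18, 5], its Tikhonov-regularised version (TEKI) in [7], and the variant with perturbed observations in [4]. For recent work on inflation, see [8]. Mini-batches were introduced into EKI in [13], and the continuous-time model of subsampling is due to Latz [16].

The closest results are those of [11]. For $\eta(t)\to0$, they give convergence in probability of single subsampling without inflation [11, Theorem 4.3], and of batch subsampling with inflation of size $1/(1+t)$ [11, Theorem 4.5]. The single subsampling statement is extended to a class of nonlinear problems in [10, Theorem 4.5]. None of these theorems states a rate. We know of no earlier convergence theorem for batch subsampling without inflation.

Several of our tools are classical. We correct Lyapunov functions by the perturbed test function method [3, 14]. We measure the covariance by a trace minus a log-determinant, as Byrd and Nocedal [6] do for quasi-Newton matrices. Our treatment of single subsampling uses the inverse covariance as in recursive least squares [15, 2]. The safeguard in Theorem 4.3 is inspired by expanding truncations [1], although it never resets the particles.

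### 1.2 Contributions and outline

All results concern linear problems and use no variance inflation.

1. For batch subsampling with any vanishing learning rate, almost every path either converges at the rate $t^{-1/2+o(1)}$ or escapes to infinity. Under a mild decay condition the rate is exactly $t^{-1/2}$. For small learning rates, vanishing or not, convergence fails with probability at most $Ke^{-c/\sup\eta}$ (Theorem 4.2).
2. Batch subsampling converges with probability one on every problem, both for a class of deterministic learning rates and for any vanishing learning rate with a simple safeguard (Theorem 4.3).
3. For constant learning rates, we give a stability condition for batch subsampling whose constant cannot be improved (Theorem 4.4).
4. For single subsampling, we replace the assumption $\eta\to0$ by a necessary and sufficient condition and find the order of the mean squared error (Theorem 4.1).

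We do not prove that escape has probability zero for *every* prescribed vanishing learning rate on *every* problem. That part of the question in [11] remains open.

Section 2 fixes the setting, and Section 3 describes the switching mechanism. The theorems are in Section 4, followed by conclusions in Section 5. The Lyapunov estimates are proved in Appendix A.

## 2 Problem setting and mathematical background

Let $X$ be a separable Hilbert space. The data are split into $N_{\rm sub}\ge2$ subsets, indexed by $I=\{1,\dots,N_{\rm sub}\}$. As in [11], the Tikhonov term is shared among the subsets and absorbed into the forward operators. This gives the potentials
$$\Phi_i^{\rm reg}(\theta)=\tfrac12\|\tilde y_i-\tilde A_i\theta\|^2\quad(i\in I),\qquad \Phi^{\rm reg}=\sum_{i\in I}\Phi_i^{\rm reg},$$
where each $\tilde A_i$ is linear, bounded and injective.

### 2.1 Ensemble Kalman inversion

Let $n=N_{\rm ens}\ge2$ and $J=\{1,\dots,n\}$. Fix initial particles $(\theta_0^{(j)})_{j\in J}$, not all equal. Writing $\bar\theta$ for the ensemble mean, TEKI is the system
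$$\frac{\mathrm d\theta^{(j)}}{\mathrm dt}=-\widehat C_t\nabla\Phi^{\rm reg}(\theta^{(j)}),\qquad 
\widehat C_t=\frac1{n-1}\sum_{j\in J}(\theta^{(j)}-\bar\theta)\otimes(\theta^{(j)}-\bar\theta).$$
Let $\mathcal E=\operatorname{span}\{\theta_0^{(j)}-\bar\theta_0\}$ and $d=\dim\mathcal E$. With or without subsampling, the particles stay in $\bar\theta_0+\mathcal E$. We denote the minimiser of $\Phi^{\rm reg}$ on this affine space by $\theta^*$ and put
$$\operatorname{err}(t)=\max_{j\in J}\|\theta^{(j)}(t)-\theta^*\|.$$
With full data, $\operatorname{err}(t)\asymp t^{-1/2}$; see [7, 5]. Here $f\asymp g$ means that $f/g$ is eventually bounded above and below by positive constants. In almost sure statements these constants may be random.

The Wasserstein distance in [11] has the cost $\min\{1,\|\cdot\|^q\}$. Convergence to a Dirac measure in that distance is therefore the same as convergence in probability.

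### 2.2 Normalised coordinates

Identify $\mathcal E$ with $\mathbb R^d$. Let $H_i\succ0$ and $g_i$ be the Hessian and the gradient at $\theta^*$ of $\Phi_i^{\rm reg}$, restricted to $\bar\theta_0+\mathcal E$. Then $\sum_ig_i=0$. Define
$$H=\frac1{N_{\rm sub}}\sum_iH_i,\qquad \Sigma=\frac1{N_{\rm sub}}\sum_ig_ig_i^\top,\qquad S=H^{-1/2}\Sigma H^{-1/2},$$
$$x_j=\frac{H^{1/2}(\theta^{(j)}-\theta^*)}{\sqrt{n-1}},\qquad M_i=H^{-1/2}H_iH^{-1/2},\qquad b_i=\frac{H^{-1/2}g_i}{\sqrt{n-1}}.$$
The gradient noise is $\xi_i(v)=(M_i-\mathrm{Id})v+b_i$. It satisfies $\sum_i\xi_i=0$.

Let $x\in\mathbb R^{d\times n}$ have columns $x_j$, and let $m$ be their mean. With $\Pi=\mathrm{Id}-\frac1n\mathbf 1\mathbf 1^\top$, put
$$E=x\Pi,\qquad C=EE^\top=H^{1/2}\widehat C_tH^{1/2},\qquad P=C^{-1},\qquad V=|x|^2.$$
Matrices carry the Frobenius inner product and norm. Thus $|E|^2=\operatorname{tr}C$, and $V$ is comparable to $\operatorname{err}^2$.

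The letters $c,K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the *problem*, by which we mean the potentials, the affine space and $n$.

## 3 Subsampling in continuous time

### 3.1 A general framework and result

Let $\eta:[0,\infty)\to(0,\infty)$ be continuous. The index process of [11] leaves its state at rate $1/\eta(t)$ and moves to a uniformly chosen other state. Equivalently, it is redrawn uniformly from $I$ at the points of a Poisson process with intensity
$$\lambda(t)=\frac{N_{\rm sub}}{(N_{\rm sub}-1)\eta(t)}.$$
We write $\Lambda(t)=\int_0^t\lambda(s)\,\mathrm ds$. Let $\boldsymbol i(t)=(\boldsymbol i(t;j))_{j\in J}$ consist of independent index processes with arbitrary initial values, and let $(\mathcal F_t)$ be their filtration.

Consider a global solution of $\dot x=\mathbf F(x,\boldsymbol i(t))$, where the vector fields are smooth. For a $C^1$ function $f(t,x,\iota)$, $\iota\in I^n$, write $\dot f=D_xf\cdot\mathbf F$ and
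$$\mathcal Lf=\partial_tf+\dot f+\lambda\,\mathcal Qf,\qquad \mathcal Q=\sum_{j\in J}(\mathsf A_j-\mathrm{id}).$$
Here $\mathsf A_j$ averages over $\iota_j$. Along the process, $\mathcal M=f-\int\mathcal Lf\,\mathrm dt$ is a locally square-integrable martingale [9], and
$$\frac{\mathrm d}{\mathrm dt}\langle\mathcal M\rangle=\mathcal L(f^2)-2f\mathcal Lf\le n\lambda\,(\operatorname{osc}f)^2,\tag{3.1}$$
where $\operatorname{osc}f=\max_\iota f-\min_\iota f$.

We use two further standard facts. First, if $f\ge0$ and $\mathcal Lf\le0$ on a region, then $f$, stopped on leaving the region, is a nonnegative supermartingale. Second, almost surely $\mathcal M$ converges on $\{\langle\mathcal M\rangle_\infty<\infty\}$ and is $o(\langle\mathcal M\rangle)$ on the complement [17].

For bounded $\eta$, define
$$\bar\eta(t)=\sup_{s\ge t}\eta(s),\qquad \eta_\infty=\lim_{t\to\infty}\bar\eta(t),\qquad \tau(t)=\int_t^\infty e^{\Lambda(t)-\Lambda(s)}\,\mathrm ds.$$
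Then $\tau\le\bar\eta$ and $\tau'=\lambda\tau-1$. Let $[h]$ be the uniform average of $h$ over $\iota$, and set
$$\mathcal Rh(t)=\int_t^\infty\tau(s)\,e^{(\Lambda(s)-\Lambda(t))\mathcal Q}(h-[h])\,\mathrm ds.$$

**Lemma 3.1 (Correctors).** *Let $\eta$ be bounded, and let $f,h$ be $C^1$ functions of $(x,\iota)$. If $\mathcal Qf=-f$, then $\mathcal L(\tau f)=-f+\tau\dot f$. Moreover,*
$$|\mathcal Rh|\le2n\bar\eta^2\max_\iota|h|,\qquad 
\big|\mathcal L\mathcal Rh+\tau(h-[h])\big|\le2n\bar\eta^2\max_{\iota,\iota'}|D_xh(x,\iota')\cdot\mathbf F(x,\iota)|.$$

**Proof.** The first claim follows from $\tau'=\lambda\tau-1$. The kernel $e^{u\mathcal Q}$ redraws each coordinate independently with probability $1-e^{-u}$. Hence $|e^{u\mathcal Q}h-[h]|\le2ne^{-u}\max|h|$, which bounds $\mathcal Rh$. Differentiation gives $(\partial_t+\lambda\mathcal Q)\mathcal Rh=-\tau(h-[h])$. Since $\mathcal R$ commutes with $D_x$, the bound on $\mathcal R$ also controls the remaining term of $\mathcal L\mathcal Rh$. ∎

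### 3.2 Ensemble Kalman inversion with subsampling

Both schemes have the form
$$\frac{\mathrm d\theta^{(j)}}{\mathrm dt}=-\widehat C_t\nabla\Phi^{\rm reg}_{\iota_j}(\theta^{(j)})\qquad(j\in J).$$
Single subsampling takes $\iota_j=\boldsymbol i(t;1)$ for all $j$. Batch subsampling takes $\iota_j=\boldsymbol i(t;j)$. In normalised coordinates,
$$\dot x=-C(x+\Xi),\qquad \Xi=\big(\xi_{\iota_1}(x_1),\dots,\xi_{\iota_n}(x_n)\big).\tag{3.2}$$

**Lemma 3.2 (Well-posedness).** *Both schemes have unique global solutions, and $C(t)\succ0$ for all $t$. If $\nu(t)$ is the number of redraws up to time $t$, then*
$$1+V(t)\le K^{1+\nu(t)}(1+V(0)).$$

**Proof.** Between redraws, each $\Phi^{\rm reg}_{\iota_j}(\theta^{(j)})$ is nonincreasing. For every $i$, the quantity $1+\Phi_i^{\rm reg}(\theta^{(j)})$ is comparable to $1+|x_j|^2$. This gives the bound and excludes blow-up. Finally, $\dot E=-E\,\big(E^\top(x+\Xi)\Pi\big)$ is a linear equation for $E$ with a locally bounded coefficient, so the rank of $E$ is constant. ∎

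## 4 Analysis of the subsampling schemes in the linear setting

Without inflation, every collapsed ensemble is an equilibrium. We therefore work with Lyapunov functions instead of contraction estimates.

### 4.1 Single subsampling TEKI without variance inflation

Define
$$\psi(t)=\int_0^te^{\Lambda(s)-\Lambda(t)}\frac{\mathrm ds}{1+s},\qquad \Psi(t)=\int_0^t\psi(s)\,\mathrm ds.$$

**Theorem 4.1 (Single subsampling with an arbitrary learning rate).** *Let $\Sigma\ne0$. Then $\operatorname{err}(t)\to0$ in probability if and only if*
$$\lim_{t\to\infty}\int_t^{at}\frac{\mathrm ds}{\eta(s)}=\infty\qquad\text{for every }a>1.\tag{4.1}$$
*In that case $\mathbb E\operatorname{err}(t)^2\asymp(1+\Psi(t))/t$. If $\eta(t)=O(t^\beta)$ for some $\beta<1$, the convergence is almost sure.*

For $\eta(t)=\eta_0(1+t)^\beta$ with $\beta<1$, l'Hôpital's rule gives $\psi(t)\asymp t^{\beta-1}$. The mean squared error then has order $1/t$ if $\beta<0$, order $(\log t)/t$ if $\beta=0$, and order $t^{\beta-1}$ if $0<\beta<1$. For $\beta\ge1$ convergence fails. If $\Sigma=0$, Step 1 below gives $\operatorname{err}(t)\asymp t^{-1/2}$ for every $\eta$.

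**Proof.** Here constants may also depend on $\eta$ and $\theta_0$.

1\. Let $i$ be the current index and $z=\langle m,Pm\rangle$. From $\dot E=-CM_iE$ and $\dot m=-C(M_im+b_i)$ we obtain
$$\dot P=2M_i,\qquad \dot z=-2\langle m,b_i\rangle.$$
All eigenvalues of $P$ are therefore comparable to $1+t$, and
$$V=n|m|^2+\operatorname{tr}C\asymp\frac{1+z}{1+t}.$$
Also $|\dot z|\le K\sqrt{z/(1+t)}$, so $z\le K(1+t)$. Thus $V\le K$ and $|\dot m|\le K/(1+t)$, with deterministic constants. In particular, convergence in probability is equivalent to $\mathbb EV\to0$.

2\. Put $w=-\mathbb E\langle m,b_i\rangle$, so that $(\mathbb Ez)'=2w$. Since $\sum_ib_i=0$,
$$w'=-\lambda w+q,\qquad q=\mathbb E\langle b_i,C(M_im+b_i)\rangle,\qquad |q|\le\frac K{1+t}.$$
Hence $e^{\Lambda(t)}w(t)=w(0)+\int_0^te^{\Lambda}q\,\mathrm ds$. As $e^{\Lambda(t)}\psi(t)\ge\log(1+t)$, we get $|w|\le K\psi$ for $t\ge1$. It follows that $\mathbb Ez\le K(1+\Psi)$.

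Now suppose that $\mathbb EV\to0$. Since $\Sigma\ne0$, we have $\mathbb E|b_i|^2\ge c$ for $t\ge1$. Thus $(1+t)q\ge c-K\mathbb E|m|$, which is bounded away from zero for large $t$. Because $e^\Lambda\psi\to\infty$, eventually $w\ge c\psi$. Therefore $1+\mathbb Ez\ge c(1+\Psi)$.

So convergence holds exactly when $\Psi(t)=o(t)$, and the error then has the stated order.

3\. Under (4.1), for each $a>1$ and all large $t$,
$$\psi(at)\le e^{\Lambda(t)-\Lambda(at)}\psi(t)+\log a\le\tfrac12\psi(t)+\log a.$$
Hence $\limsup\psi\le2\log a$. Letting $a\downarrow1$ gives $\psi\to0$, and so $\Psi=o(t)$.

If (4.1) fails, then $\Lambda(at_k)-\Lambda(t_k)$ is bounded for some $a>1$ and some $t_k\to\infty$. In that case $\psi\ge c$ on $[\sqrt a\,t_k,at_k]$, so $\Psi\ne o(t)$.

4\. Let $\eta=O(t^\beta)$, where we may take $0<\beta<1$. Since $\psi$ is monotone in $\eta$, we have $\mathbb EV=O(t^{\beta-1})$. The Lipschitz function $s\mapsto m(e^s)$ is thus almost surely square integrable on $[0,\infty)$, so it tends to zero. Also $\operatorname{tr}C\to0$. ∎

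### 4.2 Batch subsampling TEKI without variance inflation

The following is our main result. The learning rate need not be monotone.

**Theorem 4.2 (Batch subsampling without variance inflation).**

*(i) Let $\eta(t)\to0$. Almost surely, exactly one of the following holds:*
$$\text{(C)}\quad\operatorname{err}(t)=t^{-1/2+o(1)},\qquad\qquad 
\text{(E)}\quad\liminf_{t\to\infty}\bar\eta(t)\operatorname{err}(t)^2>0.$$

*(ii) Suppose that*
$$\int_1^\infty\sqrt{\bar\eta(t)}\,\frac{\mathrm dt}t<\infty.\tag{4.2}$$
*Then, almost surely on (C), $\operatorname{err}(t)\asymp t^{-1/2}$ and $2t\,\widehat C_t\to H^{-1}$ on $\mathcal E$.*

*(iii) There are $c,K>0$, depending only on the problem and on an upper bound for $\operatorname{err}(0)$, with the following property. If $\sup\eta\le c$, then with probability at least $1-Ke^{-c/\sup\eta}$,*
$$\limsup_{t\to\infty}\frac{\log\operatorname{err}(t)}{\log t}\le-\frac12+K\sqrt{\eta_\infty}<0.$$

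Condition (4.2) holds for every polynomially or exponentially decaying learning rate. The constants in (iii) do not involve the smallest eigenvalue of the initial covariance.

**Proof.** Let $\mathcal B=\{\sup_tV(t)<\infty\}$. If $\eta\to0$, then Proposition A.4, applied with $R=1,2,\dots$, gives (C) almost surely on $\mathcal B$. Under (4.2), it also gives the conclusions of (ii) there.

Lemma A.3(i), with $L=\kappa'/\bar\eta(t)$, yields
$$\mathbb P(\mathcal B^c\mid\mathcal F_t)\le K\bar\eta(t)(1+V(t)).\tag{4.3}$$
By Lévy's zero–one law, the left side tends to $1$ almost surely on $\mathcal B^c$, as $t\to\infty$ through the rationals. The right side is continuous in $t$. Hence (E) holds almost surely on $\mathcal B^c$, which proves (i) and (ii).

For (iii), combine Lemma A.3(ii) with Proposition A.4 for a radius $R$ with $R^2>V(0)+1$. ∎

In particular, convergence is almost sure whenever $\eta\to0$ and the initial ensemble lies in a compact invariant set. The proof of [11, Proposition 4.6] starts from such a set. We do not assume that one exists. The next theorem excludes escape by other means.

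**Theorem 4.3 (Convergence with probability one).** *Let $\eta(t)\to0$. In each of the following cases, batch subsampling satisfies (C) almost surely. Under (4.2), the conclusions of Theorem 4.2(ii) also hold almost surely.*

*(a) The problem and the initial ensemble are arbitrary, and*
$$\limsup_{t\to\infty}\frac{\log(1/\bar\eta(t))}{\int_0^t\eta(s)^{-1}\,\mathrm ds}=\infty.$$

*(b) The problem, the initial ensemble and $\eta$ are arbitrary, and the following safeguard is used. Fix $r>\max_j\|\theta_0^{(j)}\|$. Let $\zeta_0=0$, and let $\zeta_k$ be the first time at which $\max_j\|\theta^{(j)}\|$ reaches $k!\,r$. On $[\zeta_{k-1},\zeta_k)$, use the learning rate $\eta(t)/(k!)^3$. Almost surely, only finitely many reductions occur.*

*(c) The initial ensemble and $\eta$ are arbitrary, and either $d=1$ or all $H_i$ coincide.*

Condition (a) is met by smooth nonincreasing learning rates that do not depend on the problem. For example, take $\eta_0\le1$ and $\eta_{k+1}=\exp(-(k+1)^2/\eta_k)$. Let $\eta=\eta_k$ on $[k,k+1-\eta_{k+1}]$, and let it decrease to $\eta_{k+1}$ on the rest of $[k,k+1]$. The quotient in (a) is then at least $(k+1)/2$ at $t=k+1$. Such schedules are expensive, so (b) is the practical option.

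**Proof.** Here constants may also depend on $\eta$, $\theta_0$ and $r$.

(a) The variable $\nu(t)$ in Lemma 3.2 is Poisson with mean $n\Lambda(t)$. Hence $\mathbb E(1+V(t))\le Ke^{K\Lambda(t)}$. By (4.3), $\mathbb P(\mathcal B^c)\le K\bar\eta(t)e^{K\Lambda(t)}$ for all $t$. The right side has lower limit zero.

(b) Condition on $\mathcal F_{\zeta_{k-1}}$, with $\zeta_{k-1}<\infty$. Until $\zeta_k$, the process agrees with one whose learning rate is deterministic and at most $\bar\eta(0)/(k!)^3$. It starts with $1+V\le K((k-1)!)^2$. If $\zeta_k<\infty$, then $1+V$ reaches $L=c(k!)^2$.

For large $k$, Lemma A.3(i) applies to this $L$ and bounds the conditional probability of $\zeta_k<\infty$ by $K/k^2$. So almost surely some $\zeta_k$ is infinite. On $\{\zeta_{k-1}<\infty=\zeta_k\}$ the restarted process is bounded, and Proposition A.4 applies to it. The conclusions are unaffected by the shift in time.

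(c) If $d=1$, each particle always moves towards one of the finitely many points $-b_i/M_i$. It therefore stays bounded.

If all $H_i$ coincide, then $\Xi$ is bounded, and
$$\frac{\mathrm d}{\mathrm dt}|E|^2=-2\operatorname{tr}C^2-2\langle CE,\Xi\rangle\le-\frac2d|E|^4+K|E|^3.$$
The quantity $\rho$ of Lemma A.1 thus has a deterministic bound. Consequently (A.3) holds from some deterministic time on, and $V$ is almost surely bounded. Theorem 4.2 completes the proof. ∎

### 4.3 Batch subsampling TEKI with a constant learning rate

Independent switching spreads the ensemble. If $\eta$ is constant, this effect has the same order as the ensemble collapse.

**Theorem 4.4 (Stability threshold).** *Let $\eta$ be constant, so that $\tau=\eta(N_{\rm sub}-1)/N_{\rm sub}$. For every initial ensemble:*

*(i) if $\tau\Sigma\prec H$, then $\mathbb P(\operatorname{err}(t)\to0)>0$;*

*(ii) if $\tau\Sigma\succ H$, then $\mathbb P(\operatorname{err}(t)\to0)=0$.*

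**Proof.** See Appendix A.4. ∎

If $\Sigma$ is a positive multiple of $H$, the two conditions meet at a single critical learning rate. This happens, for instance, whenever $d=1$ and $\Sigma\neq0$. The constant in (i) is therefore optimal. By contrast, single subsampling converges almost surely for every constant learning rate, by Theorem 4.1. Part (ii) concerns paths and does not exclude convergence in probability.

## 5 Conclusions

Batch subsampling can be run without variance inflation on every linear problem. With a suitable or safeguarded learning rate, it converges almost surely and retains the full-data rate $t^{-1/2}$. Small constant learning rates succeed with high probability, whereas large ones can destroy pathwise convergence. For single subsampling, condition (4.1) characterises convergence.

Two questions remain for linear problems. The first is whether the escape alternative (E) can have positive probability outside the cases of Theorem 4.3. The second is what happens at a constant learning rate when $H-\tau\Sigma$ is neither positive nor negative definite.

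## A Auxiliary results for batch subsampling

Throughout, $\eta$ is bounded and $x$ solves (3.2) with independent indices. Since $\sum_i\xi_i=0$, every function $f=\langle\Xi,A(x)\rangle$ satisfies $\mathcal Qf=-f$. We also use $|\dot\Xi|\le K|\dot x|$.

### A.1 Corrected Lyapunov functions

Define
$$W=E^\top x,\qquad Z=E^\top\Xi,\qquad D=|W|^2,\qquad \rho=|E|+\max_\iota|\Xi|.$$
Then $D=\operatorname{tr}(x^\top Cx)\ge\lambda_{\min}(C)V$ and $\rho^2\le K(1+V)$. Since $E^\top E=W\Pi$, we also have $|E^\top E|\le\sqrt D$ and $|E|^2\le\sqrt{dD}$.

**Lemma A.1.** *The function $\tilde V=V-2\tau\langle W,Z\rangle$ satisfies*
$$|\tilde V-V|\le2\tau\rho|E|\sqrt D\le2\tau\rho|E|\,V,\tag{A.1}$$
$$|\mathcal L\tilde V+2D|\le K\tau\big(\rho|E|D+\rho^2|E|^2\sqrt D\big)\le K\tau\rho^2D.\tag{A.2}$$
*In particular, there is $\kappa>0$ such that $\bar\eta\rho^2\le\kappa$ implies*
$$\tfrac12V\le\tilde V\le2V,\qquad\mathcal L\tilde V\le-D.\tag{A.3}$$

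**Proof.** Estimate (A.1) follows from $|Z|\le\rho|E|$ and $\sqrt D\le V$. We have $\dot x=-E(W+Z)$ and $\dot V=-2D-2\langle W,Z\rangle$. By Lemma 3.1,
$$\mathcal L\tilde V=-2D-2\tau\big(\langle\dot W,Z\rangle+\langle W,\dot Z\rangle\big),$$
where
$$\dot W=-\Pi(W+Z)^\top W-E^\top E(W+Z),\qquad \dot Z=-\Pi(W+Z)^\top Z+E^\top\dot\Xi.$$
Consequently,
$$|\dot W|\le2|W|(|W|+|Z|),\qquad|\dot Z|\le K(|W|+|Z|)(|Z|+|E|^2).\tag{A.4}$$
Inserting $|Z|+|E|^2\le\rho|E|$ gives the first bound in (A.2). The second follows from $|E|\le\rho$ and $|E|^2\le\sqrt{dD}$. ∎

We next control the covariance. Let $p=\operatorname{tr}P$ and $\ell=\log\det C$, and let $\mu_1,\dots,\mu_d$ be the eigenvalues of $2tC$. Define
$$B=\frac p{2t}+\ell+d\log(2t)-d=\sum_k\big(\mu_k^{-1}+\log\mu_k-1\big),\qquad \Delta=\sum_k\frac{(\mu_k-1)^2}{\mu_k}.$$
Comparing the summands, and using $\log u\le\min\{u-1,u/2\}$, gives
$$0\le B\le\Delta,\qquad p\le4t(B+d),\qquad 1-\sqrt\Delta\le\mu_k\le e^{1+B},\qquad \frac p{2t^2}+2|E|^2=\frac{\Delta+2d}t.\tag{A.5}$$

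The constants in the next lemma do not depend on the condition number of $C$. This uniformity is what replaces variance inflation.

**Lemma A.2.** *There are $C^1$ functions $\tilde\ell,\tilde B$ of $(t,x,\iota)$ with the following property. For $R\ge1$, on the set $\{|x|\le R,\ \bar\eta(t)\le R,\ t\ge1\}$,*
$$|\tilde\ell-\ell|\le K\bar\eta|E|,\qquad \mathcal L\tilde\ell=-2\operatorname{tr}\big(C(\mathrm{Id}-\tau S)\big)+O\big(\bar\eta|x||E|^2\big),\tag{A.6}$$
$$|\tilde B-B|\le K\bar\eta\min\Big\{\sqrt{1+B},\ \sqrt{(1+\Delta)/t}\Big\},\tag{A.7}$$
$$\mathcal L\tilde B=-\frac\Delta t+2\tau\operatorname{tr}(CS)+\frac{\bar\eta}t\,O\Big(|x|(1+\Delta)+\sqrt{1+\Delta}\Big).\tag{A.8}$$
*The constants depend only on the problem and on $R$.*

**Proof.** Put $G=x+\Xi$ and $Y=PE$. Denote the columns of $E,Y,\Xi$ by $e_j,y_j,\Xi_j$. Then $|Y|^2=p$ and $YE^\top=Yx^\top=\mathrm{Id}$, and $Y^\top E$ is an orthogonal projection. From $\dot x=-CG$ we compute
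$$\dot E=-CG\Pi,\qquad\dot C=-CGE^\top-EG^\top C,\qquad\dot P=GY^\top+YG^\top,$$
$$\dot Y=G(Y^\top E-\Pi)+E+Y\Xi^\top E.$$
As $G$ is bounded, it follows that
$$|\dot E|+|\dot\Xi|\le K|E|^2,\qquad|\dot C|\le K|E|^3,\qquad\dot Y=Y\Xi^\top E+O(1).\tag{A.9}$$
The bound on $\dot\Xi$ also holds when $\Xi$ and the vector field are evaluated at different indices.

Let $\sigma(v)=N_{\rm sub}^{-1}\sum_i\xi_i(v)\xi_i(v)^\top$. This function is locally Lipschitz, and $(n-1)\sigma(0)=S$. Under the average $[\,\cdot\,]$, the columns $\Xi_j$ are independent and centred, with covariances $\sigma(x_j)$.

1\. *The determinant.* We have $\dot\ell=-2|E|^2-2\langle\Xi,E\rangle$ and
$$\langle\dot\Xi,E\rangle+\langle\Xi,\dot E\rangle=-h_1+O(|E|^3),\qquad h_1=\langle\Xi,C\Xi\Pi\rangle.$$
Only diagonal terms contribute to the average, so
$$[h_1]=\frac{n-1}n\sum_j\operatorname{tr}\big(C\sigma(x_j)\big)=\operatorname{tr}(CS)+O(|x||E|^2).$$
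By (A.9), the derivative of $h_1$ along any of the vector fields is $O(|E|^3)$. Lemma 3.1 now gives (A.6) for
$$\tilde\ell=\ell-2\tau\langle\Xi,E\rangle+2\mathcal Rh_1.$$

2\. *The inverse covariance.* We have $\dot p=2d+2\langle\Xi,Y\rangle$ and
$$\langle\dot\Xi,Y\rangle+\langle\Xi,\dot Y\rangle=h_2+O(1+|E|^2|Y|),\qquad h_2=\sum_{j,k}\langle\Xi_j,y_k\rangle\langle\Xi_k,e_j\rangle.$$
The term $h_2$ can be of order $|E||Y|$, the square root of the condition number. Its average is smaller, because $\sum_je_jy_j^\top=\mathrm{Id}$:
$$[h_2]=\sum_j\langle y_j,\sigma(x_j)e_j\rangle=\operatorname{tr}\sigma(m)+\sum_j\big\langle y_j,(\sigma(x_j)-\sigma(m))e_j\big\rangle=O(1+|E|^2|Y|).$$
By (A.9), the derivative of $h_2$ along any of the vector fields is also $O(1+|E|^2|Y|)$. Lemma 3.1 shows that $\tilde p=p+2\tau\langle\Xi,Y\rangle+2\mathcal Rh_2$ satisfies
$$|\tilde p-p|\le K\bar\eta|Y|,\qquad\mathcal L\tilde p=2d+O\big(\bar\eta(1+|E|^2|Y|)\big).$$

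3\. *Combination.* Set $\tilde B=\tilde p/(2t)+\tilde\ell+d\log(2t)-d$. Then $|\tilde B-B|\le K\bar\eta(|Y|/t+|E|)$, and (A.5) gives (A.7). Furthermore,
$$\mathcal L\tilde B=\frac{2d}t-\frac p{2t^2}-2|E|^2+2\tau\operatorname{tr}(CS)+\bar\eta\,O\Big(\frac1t+\frac{|Y|}{t^2}+\frac{|E|^2|Y|}t+|x||E|^2\Big).$$
The first three terms sum to $-\Delta/t$. Since $|E|^2|Y|/t\le|x|(|E|^2+p/t^2)$, estimate (A.8) follows from (A.5). ∎

### A.2 Confinement

**Lemma A.3.**

*(i) There is $\kappa'>0$ such that, for every $t\ge0$ and $0<L\le\kappa'/\bar\eta(t)$,*
$$\mathbb P\big(1+V(s)\ge L\text{ for some }s\ge t\mid\mathcal F_t\big)\le\frac{4(1+V(t))}L.$$

*(ii) There are $c,K>0$, depending only on the problem and on an upper bound for $V(0)$, such that $\bar\eta(0)\le c$ implies*
$$\mathbb P\big(V(t)\ge V(0)+1\text{ for some }t\big)\le Ke^{-c/\bar\eta(0)}.$$

**Proof.** (i) We may assume $1+V(t)<L$. For small $\kappa'$, (A.3) holds from time $t$ until $1+V$ reaches $L$. The stopped process $1+\tilde V$ is then a nonnegative supermartingale. It starts below $2(1+V(t))$ and is at least $L/2$ at the hitting time.

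(ii) We work on $\{V\le V(0)+1\}$ and take $\bar\eta(0)\le1$ so small that (A.3) holds there. Let $a=\delta/\bar\eta(0)$, with $\delta\le1$ to be chosen. By (A.1), we can fix $K_1$ such that $n(\operatorname{osc}\tilde V)^2\le2K_1\tau^2D$. Put
$$F=a\tilde V-K_1a^2\tau^2D.$$
Since $a\tau\le\delta$, we have $|F-aV|\le K$. For small $\delta$, we also have $\operatorname{osc}F\le1$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$e^{-F}\mathcal Le^F\le\mathcal LF+2K_1\lambda a^2\tau^2D.$$
Now $(\tau^2)'=2\lambda\tau^2-2\tau$, and $|\dot D|\le KD$ by (A.4). The terms containing $\lambda$ cancel, leaving
$$e^{-F}\mathcal Le^F\le-aD+Ka^2\tau D\le-a(1-K\delta)D.$$
For small $\delta$, the stopped process $e^F$ is therefore a supermartingale. The maximal inequality bounds the hitting probability by $Ke^{-a}$. ∎

### A.3 Convergence of bounded paths

**Proposition A.4.** *For each $R\ge1$ there is $K_R$, depending only on $R$ and the problem, with the following property. If $\eta_\infty<K_R^{-2}$, then almost surely on $\{\sup_t|x(t)|<R\}$,*
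$$-1\le\liminf_{t\to\infty}\frac{\log V(t)}{\log t}\le\limsup_{t\to\infty}\frac{\log V(t)}{\log t}\le-1+K_R\sqrt{\eta_\infty}.$$
*Under (4.2), $2tC\to\mathrm{Id}$ and $V\asymp1/t$ almost surely on this event.*

**Proof.** Constants may depend on $R$. Let $\zeta$ be the first time with $|x|\ge R$. Choose $t_0\ge1$ with $\bar\eta(t_0)<K_R^{-2}$. Taking $K_R$ large ensures all smallness conditions below. Put $t_k=e^kt_0$ and $\varepsilon_k=\bar\eta(t_k)$.

1\. *A recursion for the covariance.* On $[t_k,t_{k+1}]$, up to $\zeta$, Lemma A.2 and (A.5) give
$$|\tilde B-B|\le K\varepsilon_k(1+B),\qquad\mathcal L\tilde B\le\frac{-\frac34\Delta+K\varepsilon_k}t.$$
Thus $U=\tilde B+K\varepsilon_k$ satisfies $0.9B\le U\le1.1B+2K\varepsilon_k$. Since $B\le\Delta$,
$$\mathcal L\big((t/t_k)^{1/4}U\big)\le\frac{-\frac14\Delta+K\varepsilon_k}t.\tag{A.10}$$
Define
$$\beta_k=B(t_k)\mathbf 1_{\{\zeta>t_k\}},\qquad a_k=\int_{t_k\wedge\zeta}^{t_{k+1}\wedge\zeta}\Delta\,\frac{\mathrm dt}t.$$
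Optional stopping in (A.10), together with $0.9e^{1/4}>1.15$, yields
$$\mathbb E\big[1.15\,\beta_{k+1}+\tfrac14a_k\mid\mathcal F_{t_k}\big]\le1.1\,\beta_k+K\varepsilon_k.$$
Let $u_0=\sqrt{\beta_0}$, $u_{k+1}=\sqrt{\beta_{k+1}+a_k/5}$ and $\gamma=\sqrt{1.1/1.15}<1$. Then
$$\mathbb E[u_{k+1}^2\mid\mathcal F_{t_k}]\le\gamma^2u_k^2+K\varepsilon_k,\qquad 
\mathbb E[u_{k+1}\mid\mathcal F_{t_k}]\le\gamma u_k+K\sqrt{\varepsilon_k}.\tag{A.11}$$

Before $\zeta$ we have $\operatorname{tr}C\le R^2$ and $|\dot\ell|\le K$, so $u_0$ is a bounded random variable. Hence $\sup_k\mathbb Eu_k^2<\infty$. The martingale differences $u_{k+1}-\mathbb E[u_{k+1}\mid\mathcal F_{t_k}]$ are bounded in $L^2$, so their averages tend to zero almost surely. Summing the second inequality in (A.11) gives
$$\limsup_{l\to\infty}\frac1l\sum_{k\le l}u_k\le K\sqrt{\eta_\infty}\qquad\text{almost surely}.\tag{A.12}$$
Under (4.2) we have $\sum_k\sqrt{\varepsilon_k}<\infty$, and (A.11) then gives
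$$\sum_k\mathbb E(u_k+u_k^2)<\infty.\tag{A.13}$$

2\. *Upper bound.* By Lemma A.1 and (A.5), for $t_0\le t<\zeta$,
$$\mathcal L\tilde V\le-(2-K\bar\eta)\lambda_{\min}(C)\,\tilde V\le-\frac{1-\sqrt\Delta-K\bar\eta}t\,\tilde V.$$
Therefore
$$t\,\tilde V(t)\exp\Big(-\int_{t_0}^t\big(\sqrt\Delta+K\bar\eta\big)\frac{\mathrm ds}s\Big),$$
stopped at $\zeta$, is a nonnegative supermartingale. In particular, it is almost surely bounded. On $\{\zeta=\infty\}$, the Cauchy–Schwarz inequality gives
$$\int_{t_k}^{t_{k+1}}\sqrt\Delta\,\frac{\mathrm ds}s\le\sqrt{a_k}\le\sqrt5\,u_{k+1}.$$
Now (A.12) gives the bound on the upper limit. Under (4.2), (A.13) gives $V=O(1/t)$.

3\. *Lower bound.* The maximal inequality applied to (A.10) shows that, for $y>0$,
$$\mathbb P\Big(\zeta=\infty,\ \sup_{[t_k,t_{k+1}]}B>y\Big)\le\frac{K(\mathbb Eu_k^2+\varepsilon_k)}y.$$
Taking $y=k^2$, the Borel–Cantelli lemma gives $B=O(\log^2t)$ on $\{\zeta=\infty\}$. Under (4.2) we may take any fixed $y>0$, by (A.13). Then $B\to0$, which means $2tC\to\mathrm{Id}$. In both cases, the lower bound follows from
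$$V\ge\operatorname{tr}C\ge\frac1p\ge\frac1{4t(B+d)}.\qquad∎$$

### A.4 Proof of Theorem 4.4

Constants may now depend on $\eta$. We apply Lemma A.2 with $R=\max\{1,\eta\}$ and then restrict to $|x|\le r$ for a small $r\le1$.

**Part (i).** Choose $\delta\in(0,1)$ with $\tau S\preceq(1-\delta)\mathrm{Id}$.

1\. By (A.5), $2\tau\operatorname{tr}(CS)\le(1-\delta)(\Delta+2d)/t$. For small $r$, (A.8) therefore gives
$$\mathcal L\tilde B\le\frac{K-\frac\delta2\Delta}t.$$
By (A.7), adding a constant to $\tilde B$ produces a function $U$ with $\frac12(1+B)\le U\le K(1+B)$. Using (3.1) and (A.7), we obtain
$$t\,\mathcal L(U^2)\le2U\big(K-\tfrac\delta2\Delta\big)+K(1+\Delta)\le K_2.$$
For the last inequality, note that the middle expression is negative when $B$ is large, since $\Delta\ge B$. When $B$ is bounded, so are $U$ and $\Delta$. It follows that $U^2/\log^2t+K_2/\log t$ is a supermartingale for $t\ge2$, as long as $|x|\le r$.

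2\. For large $T$, condition on $\mathcal F_T$ and on the event
$$A_T=\{B(T)\le1,\ V(T)\le T^{-1/2}\}.$$
Let $\zeta$ be the first time after $T$ at which $|x|=r$ or $B=\frac14\log t$. By Step 1, the process stops for the second reason with probability at most $K/\log T$.

Before $\zeta$, (A.5) gives
$$|E|^2\le Kt^{-3/4},\qquad\lambda_{\min}(C)\ge\frac c{t\log t}.$$
For small $r$, Lemma A.1 gives $\frac12V\le\tilde V\le2V$ and
$$\mathcal L\tilde V\le-2D+KrD+K|E|^2\sqrt D\le-D+K_3t^{-3/2}.$$
So $\tilde V+2K_3t^{-1/2}+\int_T^tD\,\mathrm ds$, stopped at $\zeta$, is a nonnegative supermartingale. The process thus stops at $|x|=r$ with probability at most $KT^{-1/2}/r^2$.

For large $T$, we conclude that $\zeta=\infty$ with conditional probability at least $1/2$. On that event $\tilde V$ converges, and
$$\int_T^\infty\frac{V}{t\log t}\,\mathrm dt\le K\int_T^\infty D\,\mathrm dt<\infty.$$
The limit must therefore be zero.

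3\. It remains to show that $\mathbb P(A_T)>0$ for all large $T$. For the learning rate $\varepsilon e^{-t}$ with small $\varepsilon$, this follows from Lemma A.3(ii) and Proposition A.4. Poisson processes with positive continuous intensities have equivalent laws on $[0,T]$. Hence $A_T$ also has positive probability for the constant learning rate.

**Part (ii).** Choose $\delta>0$ with $\tau S\succeq(1+\delta)\mathrm{Id}$. For small $r$, (A.6) gives
$$\mathcal L\tilde\ell\ge\delta|E|^2,\qquad\operatorname{osc}\tilde\ell\le K|E|.$$
Fix $T\in\mathbb N$. Let $\mathcal M$ be the martingale part of $\tilde\ell$, started at time $T$ and stopped when $|x|\ge r$. On the event $\{|x(t)|<r\text{ for all }t\ge T\}$, (3.1) implies
$$\tilde\ell(t)\ge\tilde\ell(T)+c\langle\mathcal M\rangle_t+\mathcal M_t.$$
By the strong law recalled in Section 3.1, the right side is almost surely bounded below. So $\det C$ stays bounded away from zero on this event, and $x$ does not tend to zero. Every path with $x\to0$ lies in one of these countably many events. Hence $\mathbb P(x\to0)=0$. ∎
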